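# A Short Proof of the Minimax Lower Bounds for Transfer Learning in Linear Binary Classification

Claude

*Autonomous unpublished manuscript*

***Abstract*—Labeled data from a source task can make up for a shortage of data in a target task, but only to a limited extent. For linear binary classification with Gaussian features, Mousavi Kalan, Soltanolkotabi, and Avestimehr quantified this limit by a minimax lower bound with three regimes. We give a short, self-contained proof of their theorem. It rests on one derivative estimate: along an edge of a small cube, the mean of a clipped estimator moves at most one fifth as fast as the parameter. No packing set, reduction to testing, or divergence between distributions is needed. The argument improves the order of the bound in all three regimes, and a matching upper bound shows that the resulting rate is optimal.**

## I. Introduction

A learner with few labeled examples of a *target* task often has many examples of a related *source* task. How much can these be worth? If the tasks coincide, each source sample is as good as a target sample. If they differ, some uncertainty about the target remains even when the source is known exactly. A minimax lower bound measures both effects for all algorithms at once.

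Mousavi Kalan, Soltanolkotabi, and Avestimehr [1] obtained such a bound for Gaussian features and logistic labels. Their proof builds packing sets from the Gilbert–Varshamov bound, reduces estimation to multiple hypothesis testing, and applies Fano's inequality. It then bounds mutual information by Kullback–Leibler (KL) divergences and estimates these in the logistic model.

In this paper we replace that chain by the Cauchy–Schwarz inequality and the mean value theorem. We place the target parameter at the vertices of a cube and show that every estimator is substantially biased, after clipping, along every edge. Adding up the coordinates gives a lower bound for a single task. The theorem follows by holding the source fixed or setting it equal to the target.

## II. Prior Works

Much of the theory of transfer learning concerns upper bounds. [2], [3] control the target error through the source error and a discrepancy between the domains. For a single linear classification task, [4], [5] analyze the average of the label-weighted features. We use this estimator only to show that our lower bound is sharp.

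Among lower bounds, [6] treats classification in terms of transfer exponents, and [7] develops for regression the testing argument that [1] adapts. Three other results are close to our setting. [8] proves a single-task bound of order $\sqrt{d/n}$ in the present model, using a Bayesian Fano inequality, volumes of spherical caps, and a KL estimate. [9] uses a generalized Assouad method for federated logistic regression with bounded features, comparable sample sizes, and squared loss. Its rate has the form of the square of the rate in our Corollary 1, and it too separates a term for identical tasks from a term for differing tasks. [10] bounds the squared loss in distributed logistic regression through the van Trees inequality. As stated, these results do not give the middle regime of Theorem 1, which has no adjustable constant. The only earlier proof of that theorem known to us is that of [1], and our comparison is with its outline in the proceedings version.

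Our ingredients are classical. Averaging over the edges of a cube is due to Assouad [11]. Lifting a cube to the sphere by one extra coordinate is a familiar device in principal component analysis [12]. Differentiating the mean of an estimator is the Cramér–Rao argument, applied to minimax problems in [13] and more recently in [14]. Our contribution is to combine these ideas into a direct proof of the theorem of [1]. A textbook use of Assouad's lemma on our cube would also work, but it would pass through binary tests, total variation, a Pinsker or Hellinger inequality, tensorization, and a divergence calculation. Inequality (4) below replaces those steps.

## III. Problem Formulation

We use the setting of [1]. Logarithms are natural and $\|\cdot\|$ is the Euclidean norm.

### A. Transfer Learning Model

Let $s(t)=1/(1+e^{-t})$. For $\theta\in\mathbb R^d$, let $P_\theta$ be the law of a pair $(x,y)\in\mathbb R^d\times\{-1,1\}$ with

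$$x\sim\mathcal N(0,I_d),\qquad \operatorname{Prob}(y=1\mid x)=s(x^\top\theta).$$

The learner observes $n_S$ samples from $P_{\theta_S}$ and $n_T$ samples from $P_{\theta_T}$, all independent, and outputs an estimate $\hat\theta_T$. As in [1], the vectors $\theta_S,\theta_T,\hat\theta_T$ have unit norm.

Let $C_\theta(x)$ equal $1$ if $x^\top\theta\ge0$ and $-1$ otherwise. The loss is the probability that $C_{\hat\theta_T}$ disagrees with the Bayes classifier $C_{\theta_T}$ on a fresh feature vector.

### B. Minimax Framework

The following classical identity expresses the loss as an angle.

**Proposition 1.** *For unit vectors $u,v$ and $x\sim\mathcal N(0,I_d)$,*

$$\operatorname{Prob}\{C_u(x)\ne C_v(x)\}=\frac1\pi\arccos(u^\top v).$$

**Definition 1** (Transfer distance [1]). *For unit vectors $u,v$, put $\rho(u,v)=\frac1\pi\arccos(u^\top v)$.*

Since $\|u-v\|=2\sin(\pi\rho(u,v)/2)$, we have

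$$2\rho(u,v)\le\|u-v\|\le\pi\rho(u,v).\tag{1}$$

By Proposition 1, the minimax risk over pairs of tasks within distance $\Delta\in[0,1]$ is

$$\mathcal R_T^\Delta=\inf_{\hat\theta_T}\ \sup_{\rho(\theta_S,\theta_T)\le\Delta}\mathbb E\,\rho(\hat\theta_T,\theta_T).$$

## IV. Main Results

The following is Theorem 1 of [1], with an explicit value for its unspecified numerical constant.

**Theorem 1.** *Let $d\ge300$ and $n_T>d/800$, and set*

$$B_1=\frac1\pi\arccos\sqrt{1-\frac d{200n_T}\Big[\frac14-\frac{100\log2}d\Big]},\qquad B_2=\frac{.04d-\log2}{16\pi(n_S+n_T)}.$$

*Then, with $c=1/(6400\pi)$,*

$$\mathcal R_T^\Delta\ge\begin{cases}
c\,\dfrac d{n_T},&\Delta\ge B_1,\\[2mm]
(1-\cos^2\Delta)\Big[1-\dfrac{n_T(1-\cos^2\Delta)+\log2}{.04d}\Big],&B_2\le\Delta<B_1,\\[2mm]
c\,\dfrac d{n_S+n_T},&\Delta<B_2.
\end{cases}\tag{2}$$

We obtain it from a stronger statement that is easier to prove.

**Theorem 2.** *Let $d\ge2$ and $0\le r\le1$. Then $\mathcal R_T^\Delta\ge r/4$ under either of the following conditions:*

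*(a) $r\le2\Delta$ and $16\,n_Tr^2\le d$;*

*(b) $16\,(n_S+n_T)r^2\le d$.*

Under the hypotheses of Theorem 1, this gives the following in the three regimes.

- **Large distance.** By (a), the risk is at least of order $\sqrt{d/n_T}$, however many source samples there are.
- **Moderate distance.** By (a), the risk is at least $\Delta/2$, whereas the bound in (2) is at most $\Delta^2$.
- **Small distance.** By (b), the risk is at least of order $\sqrt{d/(n_S+n_T)}$. This holds for every $\Delta$, so $B_2$ plays no role in the proof.

## V. Sharpness of the Lower Bounds

[1] examines the sharpness of (2) experimentally. For Theorem 2 the question can be settled up to a constant factor. This result is not used in the proof of Theorem 1.

**Corollary 1.** *For $d\ge2$, $n_T\ge1$, $n_S\ge0$, and $\Delta\in[0,1]$, let*

$$\psi=\min\left\{1,\ \sqrt{\frac d{n_T}},\ \Delta+\sqrt{\frac d{n_S+n_T}}\right\}.$$

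*Then $\psi/32\le\mathcal R_T^\Delta\le\pi\psi$.*

The upper bound is achieved by either discarding the source samples or pooling them with the target samples.

## VI. Proofs

### A. Proof of Proposition 1

Project $x$ onto a plane containing $u$ and $v$. The direction of the projection is uniform on the circle. The classifiers disagree on two opposite sectors, each of angle $\arccos(u^\top v)$. ∎

### B. Proof of Theorem 2

The case $r=0$ is trivial, so let $0<r\le1$. Put $m=d-1$ and $a=r/\sqrt m$, and consider the set of unit vectors

$$\Theta=\{-a,a\}^m\times\{\sqrt{1-r^2}\}.$$

**Lemma 1.** *Let $\hat\theta$ be a unit vector computed from $n$ i.i.d. samples from $P_\theta$ and an independent random variable $W$ whose law does not depend on $\theta$. If $16nr^2\le d$, then*

$$\max_{\theta\in\Theta}\mathbb E_\theta\,\rho(\hat\theta,\theta)\ge r/4.$$

*Proof.* Fix $j\le m$. Let $f$ be the point of $[-a,a]$ nearest to the coordinate $\hat\theta_j$, and put $g(\theta)=\mathbb E_\theta f$ for all $\theta\in\mathbb R^d$. We first show that $g$ varies slowly in $\theta_j$.

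Given the features, the labels have likelihood $L=\prod_i s(y_ix_i^\top\theta)$. Since $s'=s(1-s)$,

$$\frac{\partial L}{\partial\theta_j}=LZ,\qquad Z=\sum_{i=1}^n x_{ij}\big(\mathbf 1\{y_i=1\}-s(x_i^\top\theta)\big).\tag{3}$$

Given $x_i$, the factor in parentheses is a centered Bernoulli variable, so its variance is at most $1/4$. The summands are independent and centered, and $\mathbb E x_{ij}^2=1$. Hence $\mathbb E_\theta Z^2\le n/4$.

Now $g$ is the expectation, over the features and $W$, of the finite sum $\sum_{y\in\{-1,1\}^n}fL$. We may differentiate under this expectation because $|fLZ|\le a\sum_i|x_{ij}|$. By Cauchy–Schwarz,

$$\Big|\frac{\partial g}{\partial\theta_j}\Big|=\big|\mathbb E_\theta[fZ]\big|\le\frac{a\sqrt n}2\le\frac15,\tag{4}$$

where the last step uses $a^2n\le d/(16m)\le1/8$.

Let $\theta^+,\theta^-\in\Theta$ differ only in coordinate $j$, with $\theta_j^\pm=\pm a$. The mean value theorem on the segment joining them gives $g(\theta^+)-g(\theta^-)\le2a/5$. Clipping does not increase the distance to $a$ or to $-a$, so

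$$\mathbb E_{\theta^+}|\hat\theta_j-a|+\mathbb E_{\theta^-}|\hat\theta_j+a|\ \ge\ \big(a-g(\theta^+)\big)+\big(a+g(\theta^-)\big)\ \ge\ \frac{8a}5.$$

Such pairs partition $\Theta$. Thus, for $\theta$ drawn uniformly from $\Theta$, we have $\mathbb E|\hat\theta_j-\theta_j|\ge4a/5$ for every $j\le m$. By (1) and Cauchy–Schwarz,

$$\mathbb E\,\rho(\hat\theta,\theta)\ge\frac{\mathbb E\|\hat\theta-\theta\|}\pi\ge\frac1{\pi\sqrt m}\sum_{j=1}^m\mathbb E|\hat\theta_j-\theta_j|\ge\frac{4r}{5\pi}\ge\frac r4.$$

The maximum over $\Theta$ is at least this average. ∎

To prove Theorem 2, fix any estimator and let $\theta_T$ range over $\Theta$.

Under (a), take $\theta_S=(0,\dots,0,1)$. Then $\rho(\theta_S,\theta_T)=\frac1\pi\arcsin r\le r/2\le\Delta$. The law of the source sample does not depend on $\theta_T$, so Lemma 1 applies with that sample as $W$ and $n=n_T$.

Under (b), take $\theta_S=\theta_T$ and apply Lemma 1 to all $n=n_S+n_T$ samples. ∎

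### C. Proof of Theorem 1

Put $q=d/(800n_T)<1$. By definition, $B_1=\frac1\pi\arcsin b$, where $b=\sqrt{q\,(1-400\log 2/d)}$. Since $d\ge300$ and $400\log2<280$, we have $\sqrt q/4\le b\le\sqrt q$. The inequalities $b\le\arcsin b\le\pi b/2$ then give

$$\frac{\sqrt q}{4\pi}\le B_1\le\frac{\sqrt q}2<\frac12.$$

Therefore $r=2\min\{\Delta,B_1\}\le\sqrt q$ satisfies condition (a), and

$$\mathcal R_T^\Delta\ge\tfrac12\min\{\Delta,B_1\}.\tag{5}$$

If $\Delta\ge B_1$, then (5) gives $\mathcal R_T^\Delta\ge\sqrt q/(8\pi)\ge q/(8\pi)=cd/n_T$. This is the first bound.

If $\Delta<B_1$, then $\Delta<1/2$, and (5) gives $\mathcal R_T^\Delta\ge\Delta/2\ge\Delta^2\ge1-\cos^2\Delta$. The second bound follows because the square bracket in (2) is at most $1$.

Finally, $r=\sqrt{d/(800(n_S+n_T))}<1$ satisfies condition (b). For every $\Delta$ we therefore have $\mathcal R_T^\Delta\ge r/4\ge r^2/4\ge cd/(n_S+n_T)$. This is the third bound. ∎

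### D. Proof of Corollary 1

Write $N=n_S+n_T$. The number $r_1=\min\{\Delta,\frac14\sqrt{d/n_T}\}$ satisfies (a), and $r_2=\min\{1,\frac14\sqrt{d/N}\}$ satisfies (b). Hence

$$\psi\le\min\{\Delta,\sqrt{d/n_T}\}+\min\{1,\sqrt{d/N}\}\le4r_1+4r_2\le32\,\mathcal R_T^\Delta.$$

For the upper bound, let $\theta$ be a unit vector and $(x,y)\sim P_\theta$. Then $\mathbb E[y\mid x]=\tanh(G/2)$, where $G=x^\top\theta$ is standard normal and independent of $x-G\theta$. Thus $\mathbb E[yx]=\kappa\theta$ with

$$\kappa=\mathbb E[G\tanh(G/2)]\ge\mathbb E\big[G^2/2-G^4/24\big]=3/8.$$

Here we used $\tanh t\ge t-t^3/3$ for $t\ge0$.

Following [4], [5], form $v=\frac1{\kappa n}\sum_i y_ix_i$ from either the $n=n_T$ target samples or all $n=N$ samples. By independence, $\mathbb E\|v-\mathbb Ev\|^2\le d/(\kappa^2n)$. In the first case $\mathbb Ev=\theta_T$. In the second, $\mathbb Ev$ lies on the segment from $\theta_S$ to $\theta_T$, so $\|\mathbb Ev-\theta_T\|\le\pi\Delta$ by (1).

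Let $\hat\theta_T$ be a unit vector nearest to $v$. Then $\|\hat\theta_T-\theta_T\|\le2\|v-\theta_T\|$, so (1) gives $\rho(\hat\theta_T,\theta_T)\le\|v-\theta_T\|$. The two estimators therefore have risks at most

$$\frac83\sqrt{\frac d{n_T}}\qquad\text{and}\qquad\pi\Delta+\frac83\sqrt{\frac dN},$$

respectively. Since also $\mathcal R_T^\Delta\le1$, we conclude that $\mathcal R_T^\Delta\le\pi\psi$. ∎
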